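# The Classical Dimension of Quantum Hamiltonian Gene Regulatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohail, Sudharshan, Pradhan and Rao proposed the quantum Hamiltonian-based gene expression model (QHGM) as an alternative to classical models of gene regulation. We ask how many species, hidden ones included, a system of classical rate equations needs to reproduce its expression curves exactly. For every strongly connected network on $n$ genes and almost all weights, the answer is $2^{n-1}-1$, with one exception. The three-gene ring, which is the wiring of the repressilator, needs two species instead of three. The full number is already required for the mean expression of a single gene on an arbitrarily short pseudotime window. The exception comes from an octonionic invariant: the interaction terms of the three-gene ring generate the exceptional Lie algebra $\mathfrak g_2$, whereas those of every other strongly connected network generate $\mathfrak{so}(2^n-1)$. For a cascade of $n$ genes, the expression distribution generically needs exactly $2^{n-2}$ species. The proofs use the fact that the Hamiltonian becomes a Lotka–Volterra vector field modulo 2.

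## I. Introduction

Gene regulatory networks are traditionally modeled by rate equations. Each molecular species has a concentration, which evolves by mass-action, Michaelis–Menten or Hill kinetics. When the measured genes do not explain the observed curves, the modeler adds hidden species such as proteins and complexes. The repressilator, a synthetic ring of three genes, is described in this way by six equations [1].

The QHGM [2] represents genes by qubits and regulation by a Hamiltonian, and reads expression levels with a fixed informationally complete measurement (IC-POVM). Its motivation is that such *quantum-like* models should be more expressive than classical ones. However, the Schrödinger equation is itself a system of differential equations, so sufficiently many hidden species can imitate any QHGM. This raises a quantitative question: how many are needed, and how does the number depend on the wiring? We call this number the *classical dimension*.

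Realization theory identifies such dimensions with transcendence degrees [3], [4]. For unitary dynamics, one must therefore count the rationally independent frequencies in a signal. The absence of relations among energies is a common hypothesis in many-body physics [5]. Following partial results on spectra and gaps [6], [7], Lee, Pilatowsky-Cameo and Choi proved the no-resonance conditions of all orders for generic local Hamiltonians [8]. On the classical side, Baumann and Linnhoff-Popien bounded the number of sharp rhythms that a Markov network of a given size can sustain [9].

These results do not decide our question. The QHGM Hamiltonians are kinetically constrained models of quantum East type [10]. They form a measure-zero subset of the local Hamiltonians, and each is resonant because its spectrum is symmetric about zero. Whether the wiring forces further relations has to be decided for every directed graph, and a ring leaves only $n$ parameters to vary. The classifications of dynamical Lie algebras for undirected graphs [11] and Pauli generators [12], [13] do not apply either, since a QHGM interaction is a fixed sum of two Pauli strings. Our contributions are the following.

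**1. Classification of Resonances:** We find all rational relations among the frequencies of a strongly connected network with generic weights. There are none, except for one relation in the three-gene ring (Theorem 1).

**2. Exact Classical Dimension:** For any fixed initial state and any fixed statistic, the expected value is generically either constant or of the full classical dimension (Theorem 2).

**3. Dynamical Lie Algebras:** We determine the Lie algebra of every strongly connected network. The algebra $\mathfrak g_2$, which does not occur in the Pauli classifications, occurs exactly once (Theorem 3).

**4. Networks without Feedback:** We determine the classical dimension of a cascade and deduce a lower bound for every network (Theorem 4).

## II. Main Results

The first subsection recalls the model and defines the classical dimension. The next two treat strongly connected networks, and the last treats general networks.

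### A. Expression Curves and Rate-Equation Models

A *network* $G$ is a directed graph on $n\ge2$ genes, with edge set $\mathcal E$ and without loops or repeated edges. Opposite edges are allowed. It is *strongly connected* if every gene can be reached from every other by a directed path. We write $C_3$ for the ring $1\to2\to3\to1$.

Following [2], the Hamiltonian and the distribution of the expression profile $\mathbf m\in\{0,1,2,3\}^n$ are

$$
H(w)=\sum_{(i,j)\in\mathcal E}w_{ij}N_iY_j,\qquad
p(\mathbf m|t,w)=\operatorname{tr}\big(\Lambda_{\mathbf m}\,e^{-\mathrm itH}\rho_0\,e^{\mathrm itH}\big).\tag{1}
$$

Here $N_i=\frac12(I-Z_i)$, $\rho_0$ is the initial state, and $\{\Lambda_{\mathbf m}\}$ is the product IC-POVM of [2]. A real statistic $g$ has the *expression curve*

$$y_g(t)=\sum_{\mathbf m}g(\mathbf m)\,p(\mathbf m|t,w).$$

**Definition 1 (Classical dimension).** Let $y$ be a scalar or vector curve on a compact interval of positive length. A *rate-equation model with $d$ species* for $y$ is a representation

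$$\dot x=v(x),\qquad y(t)=h(x(t)),$$

where $x(t)$ lies in a connected open subset of $\mathbb R^d$ on which the components of $v$ and $h$ are real analytic and algebraic over $\mathbb R(x_1,\dots,x_d)$. The *classical dimension* of $y$ is the least such $d$.

This class includes mass-action and Michaelis–Menten kinetics, and Hill kinetics with rational exponents. The classical wiring, degrees, rate constants and readout are unrestricted and may depend on $w$.

### B. Independent Frequencies and the Classical Dimension

We call weights *generic* if they are algebraically independent over $\mathbb Q$, as almost all real weights are. Let $r(G)$ be the dimension of the rational span of the eigenvalues of $H(w)$. This number is the same for all generic $w$. Put $\kappa=2^{n-1}-1$.

**Theorem 1.** *Let $G$ be strongly connected and let $w$ be generic. Then $H(w)$ has a two-dimensional kernel and simple nonzero eigenvalues $\pm\omega_1,\dots,\pm\omega_\kappa$.*

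*(i) If $G\ne C_3$, then $\omega_1,\dots,\omega_\kappa$ are linearly independent over $\mathbb Q$. Thus $r(G)=2^{n-1}-1$.*

*(ii) For the three-gene ring, $r(C_3)=2$. Its largest frequency is the sum of the other two, for all real weights.*

An individual observable could conceivably depend on only a few of these frequencies. The next theorem excludes this.

**Theorem 2.** *Let $G$ be strongly connected. Fix any density matrix $\rho_0$ and any statistic $g$. For almost every $w$, either $y_g$ is constant, or its classical dimension on every compact interval of positive length equals*

$$
r(G)=\begin{cases}2,&G=C_3,\\ 2^{n-1}-1,&G\neq C_3.\end{cases}
$$

*A single gene.* With the expression scores $\tau_m$ of [2], the mean score of gene $j$ is the expectation of

$$\sum_m\tau_m\Lambda_m=\tfrac12I-\tfrac14Z_j+\tfrac1{8\sqrt2}Y_j.$$

From a product state, its initial slope is

$$
\langle X_j\rangle\Big(\tfrac12\sum_iw_{ij}\langle N_i\rangle-\tfrac1{8\sqrt2}\sum_lw_{jl}\langle Y_l\rangle\Big).
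$$

This is a nonzero linear form in $w$ for the uniform superposition and for almost every product state. In these cases each gene alone requires the full dimension.

*Scaling with system size.* The synthetic ensemble of [2] has twelve genes, 132 independent uniform weights and a random product state. Almost surely, reproducing the mean expression of any one of its genes takes exactly 2047 species.

### C. The Exceptional Symmetry of the Three-Gene Ring

The matrices $-\mathrm iN_iY_j$ are real and antisymmetric, and they annihilate $|0\cdots0\rangle$. Let $\mathfrak g(G)$ be the real Lie algebra that they generate on the span of the other $2^n-1$ basis states.

**Theorem 3.** *If $G$ is strongly connected and $G\ne C_3$, then $\mathfrak g(G)=\mathfrak{so}(2^n-1)$. The algebra $\mathfrak g(C_3)$ is the compact exceptional algebra $\mathfrak g_2\subset\mathfrak{so}(7)$.*

*Time-dependent regulation.* Suppose the weights may vary with pseudotime, as suggested in [2]. Then a ring of four or more genes can perform every rotation of its $2^n-1$ nonempty configurations. A ring of three performs exactly the automorphisms of the octonions, with its seven nonempty configurations as the imaginary units.

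### D. Cascades and General Networks

Exponential classical dimension does not require feedback. Let $P_n$ be the cascade $1\to2\to\cdots\to n$.

**Theorem 4.** *For every network $G$, generic weights and almost every pure product initial state, the vector curve $t\mapsto p(\cdot|t,w)$ has classical dimension $r(G)$. Moreover,*

$$r(P_n)=2^{n-2},$$

*and $r(G)\ge r(G')$ for every subnetwork $G'$ of $G$. In particular, a directed path through $\ell\ge2$ genes forces $r(G)\ge2^{\ell-2}$.*

## III. Discussion

For strongly connected networks, the classical dimension does not depend on sparsity, apart from the single case $C_3$. A ring with $n$ weights costs as many species as the complete network with $n(n-1)$ weights. The exception gives a prediction with no free parameters: if a three-gene ring follows the QHGM, one of its frequencies must be the sum of the other two.

The results concern exact reproduction by deterministic rate equations. On a bounded window, one clock variable with a polynomial readout approximates any continuous curve. A lower bound for approximation would therefore have to restrict the rate laws and the readout, and we do not prove one. In particular, the theorems do not certify that any finite data set is non-classical. For networks that are neither strongly connected nor cascades, we give a lower bound on $r(G)$ and leave its exact value open.

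## IV. Methods

This section proves the four theorems. Three lemmas are collected in Appendix A, and the propositions are proved in Appendices B–D.

**Notations.** We write $|S\rangle$ for the basis state whose expressed genes form the set $S$. Conjugation by a diagonal phase gate on each qubit turns $H$ into

$$M_G=\sum_{(i,j)\in\mathcal E}w_{ij}N_iX_j,$$

a symmetric matrix over $\mathbb Z[w]$. It annihilates $|\varnothing\rangle$ and changes the parity of $|S|$. Let $B$ be its block from the $\kappa$ nonempty even sets to the $\kappa+1$ odd sets. Then

$$
\det(s-H)=F_G(s^2),\qquad F_G(u)=u\,f_G(u),\qquad f_G(u)=\det(u-B^{\mathsf T}B).\tag{2}
$$

We say that $G$ arises from $G'$ by *adding a source* if it has one new gene $a$ and one new edge $(a,b)$, of weight $z$. Since $N_a$ is conserved,

$$
F_G=F_{G'}\,Q,\qquad Q(s^2)=\det(s-M_{G'}-zX_b).\tag{3}
$$

As a polynomial in $z$, $Q$ has leading coefficient $\pm1$. It therefore has no root in common with $F_{G'}$, in any characteristic.

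We identify generic weights with indeterminates. Let $\Gamma$ be the Galois group of $\det(s-H)$ over $\mathbb Q(w)$, and let $\Gamma_0\trianglelefteq\Gamma$ be its Galois group over $\overline{\mathbb Q}(w)$. Both act on the rational span $\Omega$ of the eigenvalues.

### A. Proof of Theorem 1

*Proof Outline:* Linear relations among the roots of a polynomial form a Galois module, a classical viewpoint developed in [14]. We show that $\Gamma_0$ acts irreducibly on $\Omega$. Reduction modulo 2 gives double transitivity on the squared frequencies. A reduction to three small networks gives an automorphism that fixes one frequency and negates another. Together these exclude all relations. The second step is unavailable for $C_3$, which has an invariant 3-form.

A polynomial in characteristic 2 is *additive* if all its exponents are powers of 2. Its roots form an $\mathbb F_2$-vector space. Put $k=\overline{\mathbb F}_2$, and let $\mathcal R_G$ be the set of roots of $F_G$ modulo 2 in an algebraic closure of $k(w)$.

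**Proposition 1.** *The reduction of $F_G$ modulo 2 is additive for every $G$. It is separable in the following two cases, with these Galois groups over $k(w)$.*

*(i) If $G$ is strongly connected, the group is $\mathrm{GL}(\mathcal R_G)\cong\mathrm{GL}_{n-1}(\mathbb F_2)$.*

*(ii) If $G=P_n$, the group consists of all linear automorphisms preserving the flag $\mathcal R_2\subset\cdots\subset\mathcal R_n$. Here $\mathcal R_j$ is the root space of the cascade on the last $j$ genes, and has dimension $j-1$.*

**Proposition 2.** *If $G$ is strongly connected, $n\ge3$ and $G\ne C_3$, then some element of $\Gamma$ fixes one nonzero eigenvalue and negates another.*

**Proposition 3.** *The algebra $\mathfrak g(C_3)$ is contained in a copy of the compact algebra $\mathfrak g_2$, acting in its seven-dimensional representation.*

By Proposition 1(i), $F_G$ is separable in characteristic zero as well. The multiplicities in Theorem 1 now follow from (2).

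Choose a number field $K$ such that $\Gamma_0$ is the Galois group over $K(w)$. Apply Lemma 1 to $f_G$, the ring $\mathcal O_K[w]$ and a prime above 2. The group $\mathrm{GL}_{n-1}(\mathbb F_2)$ is doubly transitive on nonzero vectors, so $\Gamma_0$ is doubly transitive on $\omega_1^2,\dots,\omega_\kappa^2$. The case $n=2$ is trivial, so assume $n\ge3$.

Each $\gamma\in\Gamma$ acts by $\omega_a\mapsto\epsilon_a\omega_{\pi(a)}$, for a permutation $\pi$ and signs $\epsilon_a$. This defines a signed permutation representation on $\mathbb Q^\kappa$, and $\Omega$ is a nonzero quotient of it. A complex matrix $C$ commutes with $\gamma$ exactly when

$$C_{\pi(a)\pi(b)}=\epsilon_a\epsilon_b\,C_{ab}\quad\text{for all }a,b.\tag{4}$$

By double transitivity, a matrix commuting with $\Gamma_0$ is determined by one diagonal and one off-diagonal entry. Hence, under $\Gamma_0$, the space $\mathbb C^\kappa$ is either irreducible or a sum of two non-isomorphic irreducibles.

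Suppose $G\ne C_3$, and let $C$ commute with $\Gamma$. The element of Proposition 2 gives $C_{ab}=-C_{ab}$ in (4) for one pair $a\ne b$. By double transitivity, $C$ is scalar. Thus $\mathbb C^\kappa$ is irreducible under $\Gamma$. If it split under the normal subgroup $\Gamma_0$, then $\Gamma$ would exchange the two summands, and they would have equal dimension. This is impossible because $\kappa$ is odd. Therefore $\Omega\cong\mathbb Q^\kappa$, which proves (i).

Suppose $G=C_3$. Every element of compact $\mathfrak g_2$ has eigenvalues $0,\pm\mathrm i\alpha,\pm\mathrm i\beta,\pm\mathrm i(\alpha+\beta)$ on $\mathbb C^7$. Proposition 3 thus gives the stated relation. So $\Omega$ is a proper nonzero quotient of a module with at most two irreducible summands, and is irreducible. If it had dimension one, $\Gamma_0$ would act on it by $\pm1$ and fix each $\omega_a^2$, contrary to transitivity. This proves (ii). ∎

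We have also shown that, for every strongly connected $G$,

$$\Omega\text{ is an irreducible }\mathbb Q[\Gamma_0]\text{-module}.\tag{5}$$

### B. Proof of Theorem 2

*Proof Outline:* The frequencies that occur in an expression curve form a Galois-invariant set, so by (5) they span either zero or all of $\Omega$.

Put $O=\sum_{\mathbf m}g(\mathbf m)\Lambda_{\mathbf m}$. Let $K\subset\mathbb C$ be a countable algebraically closed field containing the entries of $O$ and $\rho_0$. Almost every real $w$ is algebraically independent over $K$. For such $w$, the Galois group over $K(w)$ is $\Gamma_0$, because enlarging an algebraically closed field of constants does not change the group.

Let $\Pi_\lambda=\prod_{\lambda'\ne\lambda}(H-\lambda')/(\lambda-\lambda')$ be the spectral projectors, where the product runs over distinct eigenvalues. Then

$$
y_g(t)=\sum_\nu c_\nu e^{-\mathrm i\nu t},\qquad
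c_\nu=\sum_{\lambda-\lambda'=\nu}\operatorname{tr}(O\,\Pi_\lambda\rho_0\Pi_{\lambda'}).
$$

Each $\gamma\in\Gamma_0$ fixes the entries of $H$, $O$ and $\rho_0$. Hence $\gamma(\Pi_\lambda)=\Pi_{\gamma\lambda}$ and $\gamma(c_\nu)=c_{\gamma\nu}$. The rational span of $\{\nu:c_\nu\ne0\}$ is therefore a submodule of $\Omega$. If it is zero, $y_g$ is constant. Otherwise it is $\Omega$ by (5), and Lemma 2 gives classical dimension $r(G)$. ∎

### C. Proof of Theorem 3

*Proof Outline:* A generic $H$ separates the root spaces of the ambient Lie algebra. Galois conjugation then produces all short root spaces from one of them.

Let $\mathfrak h=\mathfrak g_2$ if $G=C_3$, and $\mathfrak h=\mathfrak{so}(2\kappa+1)$ otherwise. Then $\mathfrak g:=\mathfrak g(G)\subseteq\mathfrak h$. In both cases, the weights of the defining representation are zero and the short roots. For $\mathfrak{so}(3)$ we call both roots short.

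Fix generic $w$ and a Cartan subalgebra of $\mathfrak h_{\mathbb C}$ containing $H$. By Theorem 1, $\dim\Omega$ equals the rank of $\mathfrak h$. Evaluation at $H$ is thus injective on the root lattice, and it maps the short roots to the numbers $\pm\omega_a$. Since $\mathfrak g_{\mathbb C}$ is invariant under $\operatorname{ad}H$, it is a sum of root spaces and a subspace of the Cartan subalgebra.

The algebra $\mathfrak g$ has a basis of rational matrices. Hence the spectrum of $\operatorname{ad}H$ on $\mathfrak g_{\mathbb C}$ is invariant under $\Gamma_0$. It is also symmetric about zero, since $-\mathrm iH$ is real. By transitivity, $\mathfrak g_{\mathbb C}$ contains either all short root spaces or none.

Suppose it contains none. The Cartan subalgebra and the long root spaces annihilate the zero-weight vector $v$, so $N_iY_jv=0$ for every edge. Every gene has an outgoing edge, so $N_iv=0$ for all $i$. This is impossible for a nonzero vector orthogonal to $|\varnothing\rangle$.

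Thus $\mathfrak g_{\mathbb C}$ contains all short root spaces. Every long root is a sum of two short roots, so $\mathfrak g=\mathfrak h$. ∎

### D. Proof of Theorem 4

*Proof Outline:* Informational completeness makes every eigenvalue visible. For the cascade, we split the spectrum by the position of the first expressed gene and obtain one irreducible module from each position.

Product states span the Hilbert space. By analyticity, almost every product state $\psi$ has $\Pi_\lambda\psi\ne0$ for every eigenvalue $\lambda$. Write the evolved state as $\sum_\nu C_\nu e^{-\mathrm i\nu t}$. Then

$$\Pi_\lambda C_\lambda\Pi_0=\Pi_\lambda|\psi\rangle\langle\psi|\Pi_0\ne0.$$

By informational completeness, every eigenvalue occurs as a frequency of $p(\cdot|t,w)$. All its frequencies lie in $\Omega$, so Lemma 2 gives the first claim.

For monotonicity, set the weights outside $G'$ to zero. This homomorphism extends to the integral extension of $\mathbb Q[w]$ generated by the eigenvalues. The extension is $\mathbb Q$-linear and maps the spectrum of $G$ onto that of $G'$. Hence $r(G)\ge r(G')$.

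Now let $G=P_n$ and $\mu=w_{n-1,n}$. The operator $X_n$ commutes with $M_G$. Its two eigenspaces carry opposite spectra, as conjugation by $Z^{\otimes n}$ shows, so we restrict to $X_n=1$. The characteristic polynomial $q$ of this restriction satisfies $q(s)^2\equiv F_G(s^2)$ modulo 2. By Proposition 1(ii) and Lemma 1, reducing and squaring identifies the roots of $q$ with $\mathcal R_n$. Under this identification, the Galois group contains the full stabilizer $\mathcal U$ of the flag.

The position of the first expressed gene among $1,\dots,n-1$ is conserved. If there is none, the eigenvalue is $0$. If it is $n-1$, the eigenvalue is $\mu$. For $3\le j\le n$, let $S_j$ be the set of eigenvalues for position $a=n-j+1$. By (3), $S_j$ corresponds to the coset $\mathcal R_j\setminus\mathcal R_{j-1}$. The operator in this sector is

$$
M_j=w_{a,a+1}X_{a+1}+\sum_{i=a+1}^{n-2}w_{i,i+1}N_iX_{i+1}+\mu N_{n-1}.
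$$

Conjugation by $Z_{a+1}\cdots Z_{n-2}Y_{n-1}$ sends $M_j$ to $\mu-M_j$. So $\lambda\mapsto\mu-\lambda$ is an involution of $S_j$. On the coset it is translation by $\mu^2$, the nonzero element of $\mathcal R_2$.

Let $V_j$ be the space of functions $S_j\to\mathbb Q$ that are odd under this involution. It has dimension $2^{j-3}$. The group $\mathcal U$ induces all translations of the coset by $\mathcal R_{j-1}$. Under them, $V_j$ is the sum of the distinct characters $(-1)^\chi$, where $\chi$ runs over the linear forms on $\mathcal R_{j-1}$ with $\chi(\mu^2)=1$. Any two such forms $\chi,\chi'$ are exchanged by the flag-preserving map $x\mapsto x+(\chi+\chi')(x)\mu^2$. Hence $V_j$ is a nontrivial irreducible $\mathcal U$-module.

The equivariant map $\phi\mapsto\sum_\lambda\phi(\lambda)\lambda$ sends $V_j$ onto the span of $\{2\lambda-\mu:\lambda\in S_j\}$. This span is nonzero, so the map is injective. Thus $\Omega$ is the sum of $\mathbb Q\mu$ and copies of $V_3,\dots,V_n$. These irreducible modules are pairwise non-isomorphic, so the sum is direct, and

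$$r(P_n)=1+\sum_{j=3}^n2^{j-3}=2^{n-2}.\qquad∎$$

## Appendix

### A. Useful Lemmas

**Lemma 1 (Specialization [15, Ch. VII, §2]).** *Let $R$ be an integrally closed domain, $\mathfrak p$ a prime ideal, and $P\in R[u]$ a monic polynomial with separable reduction $\bar P$. Reduction modulo a prime above $\mathfrak p$ maps the roots of $P$ bijectively to those of $\bar P$. Under this bijection, the Galois group of $\bar P$ over $\operatorname{Frac}(R/\mathfrak p)$ is a subgroup of the Galois group of $P$ over $\operatorname{Frac}R$.*

The next lemma is the transcendence-degree principle of [3], [4], in the form that we need.

**Lemma 2.** *Let $y(t)=\sum_{\nu\in\mathcal F}c_\nu e^{-\mathrm i\nu t}$ be a real scalar or vector curve, where $\mathcal F\subset\mathbb R$ is finite and every $c_\nu\neq0$. On every compact interval of positive length, its classical dimension is $r=\dim\operatorname{span}_{\mathbb Q}\mathcal F$.*

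*Proof.* In a model with $d$ species, $y^{(j)}(t)=h_j(x(t))$, where $h_j=(v\cdot\nabla)^jh$ is algebraic. Any $d+1$ algebraic functions of $d$ variables satisfy a nonzero polynomial relation. So the components of the derivatives of $y$ generate a field of transcendence degree at most $d$ over $\mathbb C$.

By inverting a Vandermonde matrix, we see that this field contains $e^{-\mathrm i\nu t}$ for every $\nu\in\mathcal F$. Exponentials with rationally independent frequencies are algebraically independent, since their monomials are distinct exponentials. Hence $d\ge r$.

Conversely, choose $\beta_1,\dots,\beta_r$ whose integer span contains $\mathcal F$. After dividing by a large integer, we have $|\beta_at|<\pi$ on the interval. The functions $x_a=\tan(\beta_at/2)$ satisfy

$$\dot x_a=\tfrac12\beta_a(1+x_a^2),\qquad e^{\mathrm i\beta_at}=\frac{1+\mathrm ix_a}{1-\mathrm ix_a}.$$

Thus $y$ is a real rational function of $x_1,\dots,x_r$ without real poles. ∎

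The last lemma is the characteristic-2 case of a known property of Jacobson–Witt algebras [16]. We include a proof.

**Lemma 3.** *Every $k$-derivation of $A=k[x_1,\dots,x_n]/(x_1^2-1,\dots,x_n^2-1)$ has an additive characteristic polynomial.*

*Proof.* The algebra $A$ is local. Its derivations form a free $A$-module with basis $x_i\partial_i$, and the square of a derivation is a derivation. Consider the derivations $D$ with simple spectrum for which $D,D^2,D^4,\dots,D^{2^{n-1}}$ is an $A$-basis. They form a Zariski-open set. This set contains $\sum_ia_ix_i\partial_i$ whenever the $a_i\in k$ are independent over $\mathbb F_2$, because the Moore matrix $(a_i^{2^j})$ is then invertible.

For such $D$, write $D^{2^n}=\sum_{j<n}b_jD^{2^j}$ with $b_j\in A$. Taking the commutator with $D$ gives $D(b_j)=0$ for all $j$. The kernel of $D$ is $k$, so $b_j\in k$. Thus $D$ satisfies a monic additive polynomial of degree $2^n$, which must be its characteristic polynomial. Additivity is a closed condition, so it holds for all derivations. ∎

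### B. Proof of Proposition 1

We work in characteristic 2. Identify $|S\rangle$ with $\prod_{i\in S}x_i\in A$. Then $X_j$ is multiplication by $x_j$ and $N_i=x_i\partial_i$. Hence

$$M_G=\sum_{(i,j)\in\mathcal E}w_{ij}\,x_ix_j\,\partial_i$$

is a Lotka–Volterra vector field. By Lemma 3, $F_G$ is additive for all $w\in k^{\mathcal E}$, and therefore identically in $w$.

By a *divisor* we mean a monic additive polynomial in $k[w][u]$ that divides $F_G$. When $F_G$ is separable, the divisors are exactly the polynomials $P_U=\prod_{v\in U}(u+v)$ of the Galois-invariant subspaces $U\subseteq\mathcal R_G$.

Set $w_e=1$ for one edge $e$ and all other weights to zero. Then $F_G$ becomes a power of $u(u+1)$. We say that a divisor *sees* $e$ if it then vanishes at $u=1$. Otherwise it becomes a power of $u$.

*Step 1: A divisor that sees $(a,b)$ sees every edge $(b,c)$.* Keep only these two weights, and call them $z$ and $y$, respectively. Direct computation shows that $F_G$ becomes a power of

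$$
u\,(u+z^2+y^2)\quad\text{if }c=a,\qquad
u\,(u+y^2)\,(u^2+y^2u+z^4)\quad\text{if }c\ne a.\tag{6}
$$

The quadratic factor is irreducible, even at $y=1$. Indeed, a root of $u^2+u+z^4$ in $k(z)$ would be a polynomial $p$. Then $v=p+z^2+z$ would satisfy $v^2+v=z$, which is impossible by degree. In either case of (6), a divisor that sees $(a,b)$ contains the last factor, and so it sees $(b,c)$.

Call a pair $(G,e)$ *good* if the following hold:

- $F_G$ is separable.
- Every divisor other than $u$ sees some edge.
- The only divisor that sees $e$ is $F_G$.

A single edge on two genes is good, since then $F_G=u(u+w_e^2)$.

*Step 2: Adding a source.* Let $(G',e')$ be good, with $e'=(b,c)$ and weights $w'$. Add a source with edge $e=(a,b)$ of weight $z$. We claim that $(G,e)$ is good, and that its Galois group contains every linear automorphism of $\mathcal R_G$ that is the identity on $\mathcal R_{G'}$.

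By (3), the vector space $\mathcal R_G$ strictly contains $\mathcal R_{G'}$. It therefore has at least $2|\mathcal R_{G'}|=\deg F_G$ elements. So $F_G$ is separable, and the roots of $Q$ form the coset $\mathcal R_G\setminus\mathcal R_{G'}$.

Let $L$ be the splitting field of $F_{G'}$ over $k(w')$. The Galois group of $F_G$ over $L(z)$ acts on this coset by translations, which form a subspace $U\subseteq\mathcal R_{G'}$. This group is normal in the Galois group over $k(w',z)$, and the latter maps onto $\operatorname{Gal}(L/k(w'))$. Hence $U$ is invariant, and $P_U$ is a divisor of $F_{G'}$. A root $\lambda$ of $Q$ has minimal polynomial

$$T(u)=P_U(u)+P_U(\lambda)$$

over $L(z)$.

Let $\mathcal O$ be the integral closure of $k[w']$ in $L$. Since $\mathcal O[z]$ is integrally closed, both $T$ and $Q/T$ have coefficients in $\mathcal O[z]$. Consider the evaluation that sets $w_{e'}=1$ and the other old weights to zero, and extend it to a homomorphism $\mathcal O\to k$. By (6), it sends $Q$ to a power of the irreducible polynomial $u^2+u+z^4$. The image of $T$ therefore has two distinct roots.

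If $P_U$ did not see $e'$, this image would have the form $u^{|U|}+\phi(z)$, which has only one distinct root. Thus $P_U$ sees $e'$, and $U=\mathcal R_{G'}$ because $(G',e')$ is good. This proves the claim about the Galois group.

Consequently, every proper invariant subspace of $\mathcal R_G$ lies in $\mathcal R_{G'}$. Its polynomial is a divisor of $F_{G'}$, so it does not see $e$, and it sees an old edge unless it equals $u$. Hence $(G,e)$ is good.

Repeating Step 2 along a cascade proves part (ii). At each stage, the Galois group maps onto the previous flag stabilizer and contains the whole kernel of restriction.

*Step 3: Adding an edge between existing genes.* Let $(G',e)$ be good, and let $G$ have one more edge. Setting its weight to zero sends $F_G$ to $F_{G'}$. It sends each divisor to a divisor of the same degree that sees the same old edges. Hence $(G,e)$ is good. By Lemma 1, the Galois group for $G'$ embeds in that for $G$. This is an embedding of linear groups, since reduction respects sums.

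If $G$ is strongly connected, Step 1 shows that every divisor other than $u$ sees every edge, and so equals $F_G$. Thus $\mathcal R_G$ is irreducible, and $G$ forms a good pair with each of its edges.

*Step 4: Conclusion.* Every strongly connected network is obtained from a directed cycle by adding *ears* [17]. An ear is a directed path with new interior vertices, whose endpoints are old and may coincide. We build the first cycle from a single edge by Steps 2 and 3. For each ear, we add its interior vertices in reverse order by Step 2, and then its first edge by Step 3.

The final Galois group is irreducible. For $n\ge3$, it contains the pointwise stabilizer of a hyperplane, supplied by the last use of Step 2. The conjugates of this hyperplane have an invariant intersection, which must be zero. We may therefore take $n-1$ of them as coordinate hyperplanes. Their pointwise stabilizers contain all elementary matrices, and these generate $\mathrm{GL}_{n-1}(\mathbb F_2)$. For $n=2$ this group is trivial. ∎

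### C. Proof of Proposition 2

Call a network *mixed* if some field $L\supseteq\mathbb Q(w)$ contains two simple roots of $f_G$, one a nonzero square in $L$ and the other a non-square. In that case, an automorphism of $\overline L$ over $L$ fixes the square roots of the first and exchanges those of the second. Its restriction is the required element of $\Gamma$. It thus suffices to show that the networks in the proposition are mixed.

*Step 1: Three base cases.* With all weights equal to 1, formula (2) gives the following polynomials. The last two columns list simple roots modulo $p$.

| Network | $f_G(u)$ | $p$ | Square | Non-square |
|---|---|---|---|---|
| $2\rightleftarrows1\rightleftarrows3$ | $(u-1)(u^2-9u+12)$ | 17 | 1 | 11 |
| $C_3$ with the edge $2\to1$ | $u^3-10u^2+17u-7$ | 7 | 4 | 6 |
| Four-gene ring | $u(u-2)^2(u^2-4u+2)(u^2-8u+6)$ | 13 | 10 | 11 |

For the first two rows, the matrices $B^{\mathsf T}B$ in the basis $|12\rangle,|13\rangle,|23\rangle$ are

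$$
\begin{pmatrix}3&2&2\\2&3&2\\2&2&4\end{pmatrix},\qquad
\begin{pmatrix}3&1&3\\1&2&2\\3&2&5\end{pmatrix}.
$$

For the ring, the rotation symmetry splits $B^{\mathsf T}B$ into the blocks

$$
(2),\quad(2),\quad
\begin{pmatrix}2&\sqrt2\\\sqrt2&2\end{pmatrix},\quad
\begin{pmatrix}2&\sqrt2&2\\\sqrt2&2&2\sqrt2\\2&2\sqrt2&4\end{pmatrix}.
$$

Choose weights in $1+p\mathbb Z_p$ that are algebraically independent over $\mathbb Q$. Hensel's lemma lifts the listed roots to a square and a non-square in $L=\mathbb Q_p$. So all three networks are mixed.

*Step 2: Three operations that preserve the property.* Let $G'$ be mixed, with field $L$. A unit of $L[[\varepsilon]]$ is a square in $L((\varepsilon))$ exactly when its constant term is a square in $L$.

(a) *Adding a source.* By (3), both roots remain simple roots of $f_G$. We use the field $L(z)$.

(b) *Adding an edge.* Give the new edge the weight $\varepsilon$. Then $f_G$ reduces to $f_{G'}$ at $\varepsilon=0$, and Hensel's lemma lifts both roots to $L[[\varepsilon]]$.

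(c) *Subdividing an edge.* We use an algebraic form of the mediator construction in [18]. Replace an edge $i\to j$ of weight $z$ by $i\to a\to j$, with

$$w_{ia}=\varepsilon^{-1},\qquad w_{aj}=-z^{-1}\varepsilon^{-2}.$$

The weights of $G$ are again algebraically independent, now in $L((\varepsilon))$. Let $M_0$ be the sum over the unchanged edges. Write $s-M_G$ in blocks according to $N_a=0,1$, and multiply the second block row and column by $\varepsilon$. The result is

$$
\begin{pmatrix}s-M_0&-N_i\\-N_i&z^{-1}X_j+\varepsilon^2(s-M_0)\end{pmatrix}.
$$

By the Schur complement formula, its determinant at $\varepsilon=0$ is

$$\det(z^{-1}X_j)\,\det(s-M_0-zN_iX_j)=\det(z^{-1}X_j)\,F_{G'}(s^2).$$

So $f_G$, multiplied by a power of $\varepsilon$, lies in $L[\varepsilon][u]$ and reduces to a nonzero scalar multiple of $f_{G'}$. Hensel's lemma for simple roots again lifts both roots.

*Step 3: Conclusion.* If $G$ is a directed cycle, it has at least four genes and is a subdivision of the third base case. Otherwise, take the initial cycle and the first ear of an ear decomposition. If the endpoints of the ear coincide, they form a subdivision of the first base case. If the endpoints differ, they form a subdivision of the second, because there are no repeated edges.

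In all cases $G$ contains a mixed subnetwork, by (c). Add the remaining genes as sources, in increasing order of their directed distance to this subnetwork. Then add the remaining edges. By (a) and (b), $G$ is mixed. ∎

### D. Proof of Proposition 3

Write $e_S=|S\rangle$, and define

$$
\varphi=\sum_{\mathrm{cyc}}\big(e_1\wedge e_2\wedge e_{12}+e_1\wedge e_{23}\wedge e_{123}\big)-e_{12}\wedge e_{23}\wedge e_{31},
$$

where the sum runs over the cyclic relabelings of the three genes. With $(a,b,c,d)=(e_1,e_{12},e_{31},e_{123})$, this reads

$$
\varphi=e_2\wedge e_3\wedge e_{23}+e_2\wedge(c\wedge d-a\wedge b)+e_3\wedge(a\wedge c+b\wedge d)+e_{23}\wedge(b\wedge c-a\wedge d).
$$

The generator $-\mathrm iN_1Y_2$ annihilates $e_2,e_3,e_{23}$ and acts by

$$a\mapsto b,\qquad b\mapsto-a,\qquad c\mapsto d,\qquad d\mapsto-c.$$

It annihilates each of the three bracketed terms, and hence $\varphi$. By cyclic symmetry, so do the other two generators.

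In the orthonormal basis $(\xi_1,\dots,\xi_7)=(e_2,e_3,e_{23},a,-b,c,d)$, we have

$$\varphi=\xi_{123}+\xi_{145}+\xi_{167}+\xi_{246}-\xi_{257}-\xi_{347}-\xi_{356},$$

where $\xi_{ijl}=\xi_i\wedge\xi_j\wedge\xi_l$. This is the standard octonionic 3-form, whose stabilizer in $\mathrm{GL}_7(\mathbb R)$ is the compact group $G_2$ [19, §2]. Hence $\mathfrak g(C_3)\subseteq\mathfrak g_2$. ∎
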